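# PAC-Bayesian Bounds from Conditional Relative Entropies

Claude

*Autonomous unpublished manuscript*

The PAC-Bayesian theorem of McAllester [12], in the form given by Seeger [17, Theorems 3.1 and 3.2], places the true outcome distribution of a Gibbs rule in a relative entropy ball around the empirical one. The radius is essentially $D[Q\|P]/n$. Later work has shortened the logarithmic correction to this radius, but in the binary case the usual proof scheme provably cannot reduce the leading term [6]. In this paper, we show that Seeger's inequality belongs to a family of constraints which hold together. Each way of partially observing the parameter contributes one more constraint, governed by a *conditional* relative entropy. The resulting confidence region is smaller at leading order, and the gap bound can improve by an unbounded factor. For hierarchical parameters, we prove that the region is asymptotically exact. For Gaussian process classification, we obtain an explicit bound whose leading term is strictly smaller than Seeger's for every nontrivial posterior of the Gaussian kind he considers.

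Section 1 recasts the known theorem in a form which can be strengthened. Section 2 contains the new theorem, its proof and a matching converse. Gaussian process classifiers are treated in Section 3. We review earlier work in Section 4 and state the limits of our results in Section 5.

## 1 The Relative Entropy Ball and What It Leaves Out

This section fixes the setting and introduces the two notions on which the results rest.

### 1.1 Gibbs Rules and Their Outcome Distributions

Let $S=(z_1,\dots,z_n)$, $z_i=(\mathbf x_i,y_i)$, be drawn i.i.d. from an unknown data distribution. A rule with parameter $w$, applied to $z$, produces one of $L$ outcomes, such as a cell of the confusion matrix. Write $\mathbf h(w,z)$ for the vector of outcome probabilities. It is a unit vector if the rule is deterministic. All spaces are standard Borel, and $\mathbf h$ is jointly measurable.

The prior $P$ is fixed before $S$ is drawn. A posterior is any distribution $Q$ with $D[Q\|P]<\infty$. Given $S$ and $Q$, the unadorned symbol $\mathbb E$ averages over a uniform index $i\in\{1,\dots,n\}$ and an independent $w\sim Q$, and $\mathbf h$ stands for $\mathbf h(w,z_i)$. The empirical and true outcome distributions are
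$$\hat{\mathbf p}=\mathbb E[\mathbf h],\qquad \mathbf p(Q)=\mathbb E_{w\sim Q}\mathbb E_z[\mathbf h(w,z)].$$
Seeger's Theorem 3.2 states that with probability at least $1-\delta$, all $Q$ satisfy
$$D[\hat{\mathbf p}\,\|\,\mathbf p(Q)]\le\frac{D[Q\|P]+(L-1)\log(n+1)+\log(1/\delta)}{n}.\tag{1}$$
A loss $\ell(w,z)\in[0,1]$ corresponds to $L=2$ and $\mathbf h=(1-\ell,\ell)$. We then write $\mathrm{emp}$ and $\mathrm{gen}$ for its empirical and true mean under $Q$, and $D_{\rm Ber}$ for the Bernoulli relative entropy.

### 1.2 Weightings. Views of the Parameter

A *weighting* is a function $\rho(i,w)>0$ such that $\rho$ and $\log\rho$ are integrable. If $\mathbb E[\rho\mathbf h]\le\mathbf p$ coordinatewise, Jensen's inequality applied within each outcome gives
$$\mathbb E[-\log\rho]\ge D[\hat{\mathbf p}\|\mathbf p].$$
For deterministic rules and a finite right side, equality holds for the weighting which equals $p_l/\hat p_l$ on outcome $l$. In this case, (1) says that some weighting of low cost $\mathbb E[-\log\rho]$ brings the observations into agreement with the truth. It says nothing about how this weighting depends on $w$.

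A *view* is a random variable $T$ drawn from a fixed Markov kernel given $w$. Examples are a constant, a block of coordinates, a hyperparameter, and a noisy copy of $w$. Let $Q^T$ and $P^T$ be its laws under posterior and prior, and define
$$R_T(Q)=D[Q\|P]-D[Q^T\|P^T],\qquad J_T(\rho)=\mathbb E\big[\log\mathbb E[\rho\mid i,T]-\log\rho\big].$$
Both are nonnegative. By the chain rule, $R_T$ is the conditional relative entropy of $w$ given $T$. The quantity $J_T$ measures how much $\rho$ still varies once $i$ and $T$ are known. We will show that $nJ_T$ need hardly exceed $R_T$.

## 2 The PAC-Bayesian Theorem with Views

We state the binary result first and then prove a general theorem which implies it. The section ends with a converse.

Along with the prior, fix views $T_1,\dots,T_m$ and tolerances $\zeta_1,\dots,\zeta_m>0$. The views need not be nested, and $\zeta_a=1$ is a reasonable default. Write $R_a=R_{T_a}(Q)$ and $J_a=J_{T_a}$. For $\delta\in(0,1)$, put
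$$\varepsilon=\frac{D[Q\|P]+\log(1/\delta)+\tau}{n},\qquad \varepsilon_a=\frac{R_a+\zeta_a}{n},$$
where the logarithmic terms are collected in
$$\tau=L\log(2+\sqrt n\log n)+3+\sum_{a=1}^m\Big(4+2\log(1+R_a/\zeta_a)\Big).$$

### 2.1 The Binary Case

Given rates $\mu\in[0,\infty)^m$, consider the following Gibbs sampler started at $w\sim Q$. At rate $\mu_a$, it draws $T_a$ given its current state and moves to a fresh draw from $Q(\cdot\mid T_a)$. Let $w'$ be its state at an independent exponential time of mean one.

**Theorem 1 (Binary PAC-Bayesian theorem with views)** *For any data distribution and any loss $\ell\in[0,1]$, with probability at least $1-\delta$ over $S$, all posteriors $Q$ and all $\mu\in[0,\infty)^m$ satisfy*
$$|\mathrm{gen}-\mathrm{emp}|\le\sqrt{2V_\mu\,\varepsilon_\mu}+\varepsilon_\mu+\frac1n.\tag{2}$$
*Here, $L=2$ in the definition of $\tau$, and*
$$V_\mu=\operatorname{Cov}\big(\ell(w,z_i),\ell(w',z_i)\big),\qquad \varepsilon_\mu=\varepsilon+\sum_a\mu_a\varepsilon_a .$$

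The covariance is taken over $i,w,w'$, so the right side of (2) involves no unknown quantity. For zero-one loss and $\mu=0$, it equals $\mathrm{emp}(1-\mathrm{emp})$, and (2) has the same leading term as the inversion of (1). Positive rates lower the covariance. Their price is the conditional relative entropy, which can be far smaller than $D[Q\|P]$.

### 2.2 Multiple Outcomes

**Theorem 2 (PAC-Bayesian theorem with views)** *For any data distribution, with probability at least $1-\delta$ over $S$, every posterior $Q$ admits a weighting $\rho$ such that*
$$\mathbb E[\rho]\le1,\qquad \mathbb E[\rho\mathbf h]\le\mathbf p(Q)+\tfrac1n\mathbf 1,\qquad \mathbb E[-\log\rho]\le\varepsilon,\tag{3}$$
*and, at the same time,*
$$J_a(\rho)\le\varepsilon_a\qquad(a=1,\dots,m).\tag{4}$$

By Section 1.2, conditions (3) recover Seeger's ball, up to the logarithmic terms and the slack $1/n$. Conditions (4) are new, and they contain neither $\delta$ nor $L$. Every left side in (3) and (4) is convex in $\log\rho$; for $J_a$ this follows from the conditional Hölder inequality. The vectors $\mathbf p$ allowed by the theorem therefore form a convex set.

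The proof has two parts. The first treats a fixed linear combination of the constraints, and the second passes to all of them by separation. For $\mathbf f\in[0,\infty)^L$, define
$$\Lambda_\mu(\mathbf f)=\inf_\rho\Big\{\mathbb E\big[\rho\,\mathbf f^T\mathbf h-\log\rho\big]+\sum_a\mu_aJ_a(\rho)\Big\}.$$

**Lemma 3** *Fix $\mathbf f\in(0,\infty)^L$ and $\mu\in[0,\infty)^m$. With probability at least $1-\delta$, all posteriors satisfy*
$$n\big(\Lambda_\mu(\mathbf f)-\mathbf f^T\mathbf p(Q)\big)\le D[Q\|P]+\sum_a\mu_aR_a+\log(1/\delta).$$

*Proof.* Put $f(w,z)=\mathbf f^T\mathbf h(w,z)$, $F(w)=\mathbb E_zf(w,z)$ and $|\mu|=\sum_a\mu_a$.

We use auxiliary distributions $\Pi$ whose density $\pi=d\Pi/dP$ is bounded away from zero and infinity. Fix regular versions of $P(\cdot\mid T_a)$, and take
$$\Pi[r\mid T_a]=\frac{\mathbb E_P[\pi r\mid T_a]}{\mathbb E_P[\pi\mid T_a]}$$
as the version of the conditional expectation under $\Pi$. Our potential is
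$$H(Q\|\Pi)=D[Q\|\Pi]+\sum_a\mu_a\big(D[Q\|\Pi]-D[Q^{T_a}\|\Pi^{T_a}]\big).$$
It is finite and nonnegative.

Let $r(w)$ be bounded away from zero and infinity, and let $\Pi^r=r\Pi/\mathbb E_\Pi r$. The law of $T_a$ under $\Pi^r$ has density $\Pi[r\mid T_a]/\mathbb E_\Pi r$ relative to its law under $\Pi$. Hence
$$H(Q\|\Pi)-H(Q\|\Pi^r)=\mathbb E_Q\Big[\log r+\sum_a\mu_a\log\frac{r}{\Pi[r\mid T_a]}\Big]-\log\mathbb E_\Pi r.\tag{5}$$

Start with $\Pi_1=P$. For each $i$, we pass from $\Pi_i$ to $\Pi_i'$ before seeing $z_i$, and from $\Pi_i'$ to $\Pi_{i+1}$ afterwards.

For the first move, let $s$ be the bounded solution of
$$(1+|\mu|)\,s(w)=-F(w)+\sum_a\mu_a\,\mathbb E_{T_a|w}\log\Pi_i[e^s\mid T_a].$$
It exists by Banach's fixed point theorem, because the right side is $|\mu|$-Lipschitz in $s$ for the supremum norm. Set $\Pi_i'=\Pi_i^{e^s}$. By (5),
$$H(Q\|\Pi_i)-H(Q\|\Pi_i')=-\mathbb E_QF+c$$
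with a constant $c$ which does not depend on $Q$. The choice $Q=\Pi_i'$ shows that $c\ge\mathbb E_{\Pi_i'}F$. Thus, for all $Q$,
$$-\mathbb E_QF\le-\mathbb E_{\Pi_i'}F+H(Q\|\Pi_i)-H(Q\|\Pi_i').\tag{6}$$

For the second move, let $r$ solve the linear equation
$$(1+|\mu|)\,r(w)=f(w,z_i)+\sum_a\mu_a\,\mathbb E_{T_a|w}[r_a],\qquad r_a=\Pi_i'[r\mid T_a].\tag{7}$$
The same fixed point argument gives a solution with values in $[\min_lf_l,\max_lf_l]$. Integrating (7) under $\Pi_i'$ shows that $\mathbb E_{\Pi_i'}r=\mathbb E_{\Pi_i'}f(\cdot,z_i)$. Set
$$\Pi_{i+1}=(\Pi_i')^r,\qquad \rho(i,w)=1/r(w).$$
Since $r_a$ is a function of $T_a$, the inequality $\log x\le x-1$ at $x=r_a\mathbb E_Q[\rho\mid T_a]$ yields
$$\mathbb E_Q\log\mathbb E_Q[\rho\mid T_a]\le\mathbb E_Q[\rho r_a]-1-\mathbb E_Q\log r_a .$$
Multiplying (7) by $\rho$ and integrating under $Q$ gives
$$\mathbb E_Q[\rho f]+\sum_a\mu_a\mathbb E_Q[\rho r_a]=1+|\mu|.$$
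These two relations and (5) imply
$$\begin{aligned}
&\mathbb E_Q[\rho f-\log\rho]+\sum_a\mu_a\mathbb E_Q\big[\log\mathbb E_Q[\rho\mid T_a]-\log\rho\big]\\
&\qquad\le1+\mathbb E_Q\Big[\log r+\sum_a\mu_a\log\frac r{r_a}\Big]\\
&\qquad=1+\log\mathbb E_{\Pi_i'}f(\cdot,z_i)+H(Q\|\Pi_i')-H(Q\|\Pi_{i+1}).
\end{aligned}\tag{8}$$

Add (6) and (8), and sum over $i$. The potential telescopes, so every $Q$ satisfies
$$n\big(\Lambda_\mu(\mathbf f)-\mathbf f^T\mathbf p(Q)\big)\le H(Q\|P)+\log Z,$$
where
$$Z=\prod_{i=1}^n\Big(\mathbb E_{\Pi_i'}f(\cdot,z_i)\Big)\exp\big(1-\mathbb E_{\Pi_i'}F\big).$$

The variable $Z$ does not depend on $Q$. It is measurable, because both fixed points are limits of jointly measurable iterates. The distribution $\Pi_i'$ is determined by $z_1,\dots,z_{i-1}$. Given these points, the $i$-th factor of $Z$ has mean $xe^{1-x}\le1$, where $x=\mathbb E_{\Pi_i'}F$. Therefore $\mathbb E_SZ\le1$, and Markov's inequality proves the lemma. ∎

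*Proof of Theorem 2.* We apply Lemma 3 to countably many pairs $(\mathbf f',\mu')$.

Each $\log f_l'$ ranges over the grid
$$\{-\log n+2j/\sqrt n:\ 0\le j\le\lceil\sqrt n\log n\rceil\}.$$
Its at most $2+\sqrt n\log n$ points receive equal weights. Each $\mu_a'\zeta_a$ ranges over the fractions $j/N$, with $N\in\{1,2,4,\dots\}$ and integer $j\ge0$. The pair $(N,j)$ receives weight
$$\frac1{2N}\cdot\frac1{N+1}\Big(\frac N{N+1}\Big)^j\ \ge\ \frac{e^{-j/N}}{4N^2}.$$
In each coordinate the weights sum to one. With probability at least $1-\delta$, the lemma thus holds for all these pairs, with $\delta$ multiplied by the product of the weights. Fix a sample in this event and a posterior $Q$, and write $\mathbf p=\mathbf p(Q)$.

Given any $\mu\ge0$, put $X_a=1+R_a/\zeta_a$. Choose the power of two $N_a\in[X_a,2X_a)$, and round $\mu_a\zeta_a$ up to a multiple $\mu_a'\zeta_a$ of $1/N_a$. The term $\mu_a'R_a$ plus the negative logarithm of the corresponding weight is at most
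$$\mu_a'\zeta_aX_a+2\log(2N_a)\le\mu_a(R_a+\zeta_a)+4+2\log X_a.$$
Since $\Lambda_\mu$ is nondecreasing in $\mu$, every grid vector $\mathbf f'$ and every $\mu\ge0$ satisfy
$$\Lambda_\mu(\mathbf f')-\mathbf f'^T\mathbf p\le\varepsilon_\mu-3/n.\tag{9}$$

Next, take any $\mathbf f\in[0,n]^L$ with $\mathbf f^T\mathbf p\le1$. Raise its coordinates below $1/n$ to $1/n$. Then round each logarithm at random, without bias, to a neighbouring grid point. By Hoeffding's lemma, the resulting vector $\mathbf f'$ satisfies
$$\mathbb E_{\mathbf f'}[\mathbf f'^T\mathbf p]\le(1+1/n)e^{1/(2n)}<1+3/n.$$
The function $\Lambda_\mu$ is nondecreasing in $\mathbf f$. It is also convex in $\log\mathbf f$, being a partial infimum of a function jointly convex in $(\log\mathbf f,\log\rho)$. So $\Lambda_\mu(\mathbf f)\le\mathbb E_{\mathbf f'}\Lambda_\mu(\mathbf f')$, and averaging (9) gives
$$\Lambda_\mu(\mathbf f)<1+\varepsilon_\mu\qquad\text{whenever }\mathbf f\in[0,n]^L,\ \mathbf f^T\mathbf p\le1,\ \mu\ge0.\tag{10}$$

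Suppose now that no weighting satisfies (3) and (4). Consider the set of vectors in $\mathbb R^{L+m+2}$ which dominate the left sides of these constraints for some $\rho$. It is convex and closed upwards, and it misses the vector of right sides. By separation, there are nonnegative multipliers $\alpha,\mathbf g,\nu,\mu$, not all zero, such that every $\rho$ satisfies
$$\mathbb E[\rho\,\mathbf f^T\mathbf h]-\nu\,\mathbb E\log\rho+\sum_a\mu_aJ_a(\rho)\ge c+\nu\varepsilon+\sum_a\mu_a\varepsilon_a.\tag{11}$$
Here, $\mathbf f=\mathbf g+\alpha\mathbf 1$ and $c=\alpha+\mathbf g^T(\mathbf p+\mathbf 1/n)$.

If $\nu=0$, constant weightings tending to zero force all multipliers to vanish. We may therefore take $\nu=1$. If $c=0$, then $\mathbf f=0$, and large constant weightings violate (11). Hence $c>0$. Replacing $\rho$ by $\rho/c$ in (11) gives
$$\Lambda_\mu(\mathbf f/c)\ge c-\log c+\varepsilon_\mu\ge1+\varepsilon_\mu.$$
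But $\mathbf f^T\mathbf p\le c$ and $f_l\le nc$ for all $l$, so this contradicts (10). ∎

*Proof of Theorem 1.* Write $\chi(x)=x-1-\log x$. For $v,v'\in[0,1]$ and $x>0$,
$$-v\log x-v'(1-x)\le|v-v'|\sqrt{2\chi(x)}+\chi(x).\tag{12}$$
Indeed, the left side equals both $(v-v')(1-x)+v\chi(x)$ and $(v'-v)\log x+v'\chi(x)$. For $x\le1$, use the first form and $(1-x)^2\le2\chi(x)$. For $x\ge1$, use the second form and $\log^2x\le2\chi(x)$.

Let $\rho$ be given by Theorem 2. Put $g=\ell$ if $\mathrm{emp}\ge\mathrm{gen}$, and $g=1-\ell$ otherwise. By (3),
$$|\mathrm{gen}-\mathrm{emp}|-1/n\le\mathbb E[g(1-\rho)]\le\mathbb E[-g\log\rho].$$
Let $v(i,w)\in[0,1]$ be the conditional mean of $g(w',z_i)$ given $(i,w)$. Put
$$v_a=\mathbb E[v\mid i,T_a],\qquad x_a=\frac{\rho}{\mathbb E[\rho\mid i,T_a]}.$$
Conditioning on the first event of the sampler gives
$$g=v+\sum_a\mu_a\,\mathbb E[v-v_a\mid i,w].\tag{13}$$
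Since $v-v_a$ is orthogonal to functions of $(i,T_a)$,
$$\mathbb E[-g\log\rho]=\mathbb E[-v\log\rho]+\sum_a\mu_a\mathbb E[-(v-v_a)\log x_a].$$

For the first term, apply (12) with $v'=\mathbb Ev$ and $x=\rho$. We have $\mathbb E\chi(\rho)\le\varepsilon-(1-\mathbb E\rho)$ and $\mathbb E\rho\le1$. The Cauchy–Schwarz inequality then yields
$$\mathbb E[-v\log\rho]\le\sqrt{2\varepsilon\operatorname{Var}v}+\varepsilon.$$

For the other terms, apply (12) with $v'=v_a$ and $x=x_a$. Here $\mathbb E[v_a(1-x_a)]=0$ and $\mathbb E\chi(x_a)=J_a(\rho)\le\varepsilon_a$. Also $\mathbb E[v_a\log x_a]\le0$. Hence
$$\mathbb E[-(v-v_a)\log x_a]\le\sqrt{2\varepsilon_a\,\mathbb E(v-v_a)^2}+\varepsilon_a.$$

Finally, (13) shows that
$$V_\mu=\operatorname{Cov}(g,v)=\operatorname{Var}v+\sum_a\mu_a\mathbb E(v-v_a)^2.$$
Summing the estimates and using Cauchy–Schwarz once more proves (2). ∎

### 2.3 Comments

Let $w=(w_1,\dots,w_k)$ be a hierarchical parameter, and take the nested views $T_j=w_{\le j}$, $j=0,\dots,k-1$. The chain rule splits $D[Q\|P]$ into terms $D_1,\dots,D_k$, and $R_j=D_{j+1}+\dots+D_k$.

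The variance of the loss splits in the same way. With $W_j=\mathbb E[\ell\mid i,w_{\le j}]$, put $U_0=\operatorname{Var}W_0$ and $U_j=\mathbb E(W_j-W_{j-1})^2$. The operator on the right of (13) multiplies the increment $W_j-W_{j-1}$ by $M_j=1+\mu_0+\dots+\mu_{j-1}$. Therefore
$$V_\mu=U_0+\sum_{j=1}^k\frac{U_j}{M_j},\qquad n\varepsilon_\mu=\sum_{j=1}^kM_jD_j+\log\frac1\delta+\tau+\sum_{j=0}^{k-1}\mu_j\zeta_j.$$
Seeger's bound corresponds to $M_j\equiv1$. Theorem 1 allows any sequence $1\le M_1\le\dots\le M_k$, chosen after seeing the data.

The gain can be polynomial in $n$. Consider zero-one loss with $k=2$, fixed $\mathrm{emp}\in(0,1)$ and fixed $\delta$. Suppose that
$$D_1\asymp\sqrt n,\qquad D_2=O(1),\qquad U_0+U_1=O(n^{-1/2}).$$
Then (1) bounds the gap by a quantity of order $n^{-1/4}$, even if its logarithmic term is deleted. With unit tolerances, $M_1=1$ and $M_2=\sqrt n$, Theorem 1 gives $O(n^{-1/2})$.

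Our term $\tau$ is larger than the best known logarithmic terms for (1). To retain those as well, apply the earlier bound and Theorem 2 at level $\delta/2$ each, and intersect the regions.

### 2.4 A Converse for Nested Views

We now show that, for the views of Section 2.3, no constraint is missing from Theorem 2.

A *pattern* consists of a distribution $q$ on a finite set $\Omega=\Omega_0\times\dots\times\Omega_k$ and a map $\boldsymbol\eta$ from $\Omega$ to outcome distributions. We say that $(S,Q)$ *has this pattern* if there are labels $\omega_0(i)$ and $\omega_j(i,w_{\le j})$ such that:

- $\mathbf h(w,z_i)=\boldsymbol\eta(\omega)$ almost surely;
- $\omega_0(i)$ has the law prescribed by $q$;
- for $j\ge1$, the conditional law of $\omega_j$ given $(i,w_{<j})$ is $q(\cdot\mid\omega_{<j})$.

A pattern records how the outcome at a random training point becomes determined as the levels are revealed. On a finite parameter space, every $(S,Q)$ has one.

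In this situation, the weighting in Theorem 2 can be taken to depend on $\omega$ alone. Replace $s=\log\rho$ by $\bar s=\mathbb E[s\mid\omega]$. Jensen's inequality preserves (3). For (4), put $s_x=\mathbb E[s\mid i,w_{\le j},\omega_{>j}=x]$. Then
$$\log\mathbb E[e^s\mid i,w_{\le j}]\ge\log\sum_xq(x\mid\omega_{\le j})\,e^{s_x}.$$
The right side is convex in $(s_x)$. Moreover, $\omega_{>j}$ is independent of $(i,w_{\le j})$ given $\omega_{\le j}$, so $\mathbb E[s_x\mid\omega_{\le j}]=\bar s(\omega_{\le j},x)$. It follows that $J_j(e^{\bar s})\le J_j(e^s)$.

Let $\kappa_0$ denote the limit of $\log(1/\delta)/n$, and $\kappa_j$ that of $D_j/n$. Up to vanishing terms, Theorem 2 says that $\mathbf p=\mathbf p(Q)$ admits a function $\rho>0$ on $\Omega$ with
$$\begin{gathered}\mathbb E_q[\rho\boldsymbol\eta]\le\mathbf p,\qquad \mathbb E_q[-\log\rho]\le\kappa_0+\dots+\kappa_k,\\ \mathbb E_q\log\frac{\mathbb E_q[\rho\mid\omega_{\le j}]}{\rho}\le\kappa_{j+1}+\dots+\kappa_k\qquad(0\le j<k).\end{gathered}\tag{14}$$
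Every such $\mathbf p$ does occur.

**Theorem 4 (Exactness for nested views)** *Let $(q,\boldsymbol\eta)$ be a pattern with rational $q$, let $\kappa_0,\dots,\kappa_k\ge0$, and let the probability vector $\mathbf p$ satisfy (14). Let $n$ run through the multiples of a common denominator of $q$. Then there are finite learning problems, priors and events $A_n$ such that every $S\in A_n$ admits a posterior $Q$ with pattern $(q,\boldsymbol\eta)$ and*
$$D_j=n\kappa_j+O(\log n)\quad(1\le j\le k),\qquad \|\mathbf p(Q)-\mathbf p\|_\infty\le n^{-2}.$$
*If $\kappa_0=0$, then $\Pr(A_n)\to1$. If $\kappa_0>0$, then $\Pr(A_n)>e^{-n\kappa_0}$ for all large $n$.*

*Proof.* Add $L$ symbols to $\Omega_0$, and let $\boldsymbol\eta$ be the $l$-th unit vector on paths which start with the $l$-th new symbol. Let $\pi$ equal $\rho q$ on the old paths, and give mass $p_l-\mathbb E_q[\rho\eta_l]$ to one path starting with the $l$-th new symbol. Then $\pi$ is a distribution and $\mathbb E_\pi\boldsymbol\eta=\mathbf p$. Define its conditional laws arbitrarily after null prefixes, and put
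$$d_j=\mathbb E_q\log\frac{q(\omega_j\mid\omega_{<j})}{\pi(\omega_j\mid\omega_{<j})}\qquad(0\le j\le k).$$
The entropy constraints in (14) say that
$$d_j+\dots+d_k\le\kappa_j+\dots+\kappa_k\qquad(0\le j\le k).$$

Put $d_0'=(d_0-\kappa_0)_+$ and $d_j'=d_j$ for $j\ge1$. Define code lengths
$$b_j=\Big\lceil\frac{nd_j'+(|\Omega|+1)\log(n+1)}{\log2}\Big\rceil .$$
Take $c_j=\lceil n\kappa_j/\log2\rceil$ for $j\ge1$, and $c_0=0$. By the preceding inequalities, we can enlarge $c_k$ by $O(\log n)$ so that
$$b_j+\dots+b_k\le c_j+\dots+c_k\qquad(0\le j\le k).\tag{15}$$

*The learning problem.* A datum consists of a uniform identifier $t\in\{1,\dots,n^3\}$ and, independently, $2^{b_0}$ independent symbols with the law of $\omega_0$ under $\pi$.

A table of level $j$ is a map $(t,\omega_{<j})\mapsto\omega_j$. A random table has independent entries with laws $\pi(\cdot\mid\omega_{<j})$. The parameter $w_j$ consists of a book of $2^{b_j}$ tables and a string of $c_j$ bits. Under the prior, all tables are random, all bits are fair, and everything is independent.

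The rule $w$ concatenates its strings and reads the last $b_0+\dots+b_k$ bits as indices $I_0,\dots,I_k$, in this order. It takes the $I_0$-th symbol of the datum as $\omega_0$. It then obtains each $\omega_j$ from table $I_j$ of book $j$, and returns $\boldsymbol\eta(\omega)$.

*The event.* Let $A_n$ be the event that the identifiers in $S$ are distinct and that, for some index $I_0$, the $n$ selected symbols have exactly the type prescribed by $q$. By the method of types [5], a given index has this property with probability at least $(n+1)^{-|\Omega|}e^{-nd_0}$. Hence
$$\Pr(A_n)\ge(1-1/n)\Big(1-\exp\big(-(n+1)e^{-n\kappa_0}\big)\Big),$$
which has the stated behaviour.

*The posterior.* On $A_n$, fix the first suitable $I_0$. Suppose that the $n$ sample paths have the correct type up to level $j-1$. Call a table suitable if it extends them to the correct type up to level $j$. A random table is suitable with probability at least $(n+1)^{-|\Omega|}e^{-nd_j}$. So book $j$ contains one with probability at least $1-e^{-n-1}$.

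Under $Q$, draw the books in order, each from the prior conditioned on containing a suitable table. Let $I_j$ index the first suitable table. Set the bits to $I_0\dots I_k$, padded with zeros on the left.

By (15), the bits of $w_j$ depend only on $I_0,\dots,I_j$. They are therefore determined by $S$ and the first $j$ books, and $D_j=c_j\log2+O(e^{-n})$.

The selected extension at level $j$ is uniform on its conditional type class. Thus $(S,Q)$ has pattern $(q,\boldsymbol\eta)$.

Neither conditioning nor selection involves table entries at identifiers outside $S$. A fresh datum has such an identifier with probability $1-n^{-2}$, and its path then has law $\pi$. This proves the estimate for $\mathbf p(Q)$. ∎

Consequently, a valid confidence region which depends only on the pattern and on $D_1,\dots,D_k$ cannot asymptotically exclude a neighbourhood of any point allowed by (14).

As an illustration, let $k=2$, let $\Omega_0$ and $\Omega_1$ be singletons, and let $\omega_2$ indicate an error, with mean $\hat e\in(0,1)$. A weighting then amounts to a total mass $c\le1$ and a tilted error rate $p'$. The constraints are
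$$D_{\rm Ber}[\hat e\|p']\le\kappa_2,\qquad D_{\rm Ber}[\hat e\|p']-\log c\le\kappa_0+\kappa_1+\kappa_2.$$
The largest true error compatible with the weighting is $1-c(1-p')$. The function $D_{\rm Ber}[\hat e\|p']+\log(1-p')$ decreases in $p'$, so the exact limiting bound is
$$\mathrm{gen}\le1-e^{-\kappa_0-\kappa_1}(1-p_*),\qquad D_{\rm Ber}[\hat e\|p_*]=\kappa_2,\quad p_*\ge\hat e.$$
For $\hat e=0.1$ and $(\kappa_0,\kappa_1,\kappa_2)=(0,\,0.03,\,0.001)$, this is about $0.140$. The limit of (1) is about $0.191$.

## 3 Application to Gaussian Process Classification

A Gaussian prior comes with a natural view, namely a slightly noisy copy of the latent process. No hierarchy has to be designed.

Write the latent function as $u(\mathbf x)=\boldsymbol\psi(\mathbf x)^Tw$. Under $P$, the finitely or countably many weights are independent standard normals. The kernel is $K(\mathbf x,\mathbf x')=\boldsymbol\psi(\mathbf x)^T\boldsymbol\psi(\mathbf x')$, with $0<K(\mathbf x,\mathbf x)<\infty$. The loss indicates the event $y(u(\mathbf x)+b)\le0$, for a fixed bias $b$.

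By a *Gaussian posterior* we mean $Q=N(\bar w,\Sigma)$, where $\|\bar w\|<\infty$, $\Sigma$ is positive definite, and $\Sigma-\mathbf I$ has finite rank. This class contains the Laplace, sparse greedy and minimum relative entropy posteriors of [17, Section 3.3].

With $\boldsymbol\psi_i=\boldsymbol\psi(\mathbf x_i)$, define the predictive variances, normalised margins and correlation functions
$$\sigma_i^2=\boldsymbol\psi_i^T\Sigma\boldsymbol\psi_i,\qquad r_i=\frac{y_i(\boldsymbol\psi_i^T\bar w+b)}{\sigma_i},\qquad c_i(s)=\frac{\boldsymbol\psi_i^T\Sigma e^{-s\Sigma^{-1}}\boldsymbol\psi_i}{\sigma_i^2}.$$
Half the relative Fisher information of $Q$ is
$$I(Q)=\tfrac12\big(\|\bar w\|^2+\operatorname{tr}(\Sigma+\Sigma^{-1}-2\mathbf I)\big).$$
In the notation of [17, (3.22)], this is $\tfrac12(\boldsymbol\xi^T\mathbf K_I\boldsymbol\xi+\operatorname{tr}\mathbf B+\operatorname{tr}\mathbf B^{-1}-2d)$. Finally, let
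$$g_r(x)=\frac{e^{-r^2/(1+x)}}{2\pi\sqrt{1-x^2}}.$$

**Theorem 5 (PAC-Bayesian theorem for Gaussian posteriors)** *For any data distribution, with probability at least $1-\delta$, all Gaussian posteriors and all $\lambda>0$ satisfy*
$$|\mathrm{gen}-\mathrm{emp}|\le\sqrt{2V(\lambda)\varepsilon(\lambda)}+\varepsilon(\lambda)+\frac1n.$$
*Here,*
$$V(\lambda)=\mathrm{emp}(1-\mathrm{emp})-\frac1n\sum_{i=1}^n\int_0^\infty e^{-s}\int_{c_i(\lambda s)}^1g_{r_i}(x)\,dx\,ds,$$
$$n\varepsilon(\lambda)=D[Q\|P]+\lambda\big(I(Q)+1\big)+\log\frac1\delta+2\log\Big((2+\sqrt n\log n)(1+I(Q))\Big)+7.$$

*Proof.* For $t\in(0,1)$, use the single view $T=\sqrt t\,w+\sqrt{1-t}\,w^\circ$, where $w^\circ\sim P$ is independent of $w$. Take the tolerance $\zeta=1-t$.

We have $P^T=P$. If $s_e$ are the eigenvalues of $\Sigma$, then
$$D[Q^T\|P^T]=\tfrac12\Big(t\|\bar w\|^2+\sum_e\big[t(s_e-1)-\log(1+t(s_e-1))\big]\Big).$$
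This is convex in $t$, with derivative $I(Q)$ at $t=1$. Hence $R_T\le(1-t)I(Q)$. With $\mu=\lambda/(1-t)$, it follows that $\varepsilon_\mu\le\varepsilon(\lambda)$.

One step of the sampler is a Gaussian autoregression, with correlation $ts_e/(ts_e+1-t)$ in eigendirection $e$. The number $N$ of steps is geometric with mean $\mu$. As $t\to1$, the variable $(1-t)N$ converges in law to $\lambda E$, where $E$ is standard exponential. Since $\Sigma$ has finitely many distinct eigenvalues, the correlation of $\boldsymbol\psi_i^Tw$ and $\boldsymbol\psi_i^Tw'$ given $N$ converges in law to $c_i(\lambda E)$.

Two standard normals with correlation $c$ both fall below $-r$ with probability $\Phi(-r)-\int_c^1g_r$, by Plackett's classical identity. This is bounded and continuous in $c$. Since $\mathrm{emp}=n^{-1}\sum_i\Phi(-r_i)$, we obtain $V_\mu\to V(\lambda)$.

Apply Theorem 1 for $t=1-1/j$, $j\ge2$. Each of these events has probability at least $1-\delta$. By Fatou's lemma, infinitely many of them occur with probability at least $1-\delta$. Passing to the limit along this subsequence proves the claim for all $Q$ and $\lambda$. ∎

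To compare with (1), consider the regime $\log(n/\delta)\ll D[Q\|P]\ll n$. Assume that $I(Q)=O(D[Q\|P])$ and that $\mathrm{emp}$ stays away from $0$ and $1$. The leading term of Seeger's gap bound is then $\sqrt{2\,\mathrm{emp}(1-\mathrm{emp})D[Q\|P]/n}$. For fixed $\lambda$, Theorem 5 multiplies the relative entropy in this expression by
$$\gamma(\lambda)=\Big(1+\frac{\lambda I(Q)}{D[Q\|P]}\Big)\frac{V(\lambda)}{\mathrm{emp}(1-\mathrm{emp})}.$$

This factor can always be made smaller than one. We have $1-c_i(s)\le sK(\mathbf x_i,\mathbf x_i)/\sigma_i^2$, with asymptotic equality as $s\to0$. With $\varphi$ the standard normal density, $\int_c^1g_r\sim\varphi(r)\sqrt{(1-c)/\pi}$ as $c\to1$. Dominated convergence gives
$$V(\lambda)=\mathrm{emp}(1-\mathrm{emp})-\frac{\sqrt\lambda}{2n}\sum_i\frac{\varphi(r_i)\sqrt{K(\mathbf x_i,\mathbf x_i)}}{\sigma_i}+o(\sqrt\lambda).$$
The saving is of order $\sqrt\lambda$, while the price is of order $\lambda$. Thus $\inf_\lambda\gamma(\lambda)<1$ for every sample and every Gaussian posterior $Q\ne P$.

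The size of the gain depends on the margins and on $I(Q)/D[Q\|P]$. For minimum relative entropy discrimination, $\Sigma=\mathbf I$, so $I(Q)=D[Q\|P]$ and $c_i(s)=e^{-s}$. If all margins equal $r$, then
$$V(\lambda)=\int_0^1(1-x^{1/\lambda})g_r(x)\,dx,\qquad \lim_{\lambda\to\infty}\gamma(\lambda)=\frac{\int_0^1\log(1/x)\,g_r(x)\,dx}{\int_0^1g_r(x)\,dx}.$$
The limit is $\log2\approx0.69$ at $r=0$, and it tends to zero as $r$ grows.

## 4 Related Work

Maurer [11] replaced $n+1$ by $2\sqrt n$ in the binary version of (1). Adams, Shawe-Taylor and Guedj [1] obtained a corresponding refinement for several outcomes. Foong et al. [6] showed that no convex comparator in the generic PAC-Bayesian theorem yields less than the upper inverse of $D_{\rm Ber}$ at $(D[Q\|P]+\log(1/\delta))/n$. This covers Catoni's family of bounds [4, Theorem 1.2.6]. The examples of Sections 2.3, 2.4 and 3 lie below this barrier at leading order. They can do so because our bounds use more of the observed behaviour of $Q$ than its mean loss and total relative entropy.

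The closest earlier results are the variance-sensitive bounds of Tolstikhin and Seldin [18], Mhammedi, Grünwald and Guedj [13], and Jang et al. [8]. They measure the variability of each rule's loss over the sample. For plain zero-one loss, this is determined by the rule's empirical error. They therefore keep the leading term of (1) when these errors are concentrated under $Q$. Other approaches change the prior, subtract a reference loss [13], or replace the divergence [9]. We claim no general ordering between our bound and those.

Multilevel complexity terms appear in the chaining bounds of Audibert and Bousquet [3] and of Asadi and Abbe [2]. There, coarse versions of a rule are specified independently of the sample. Ours are conditional averages under the posterior, and the views need not be nested. Averaging several posterior draws at a multiple of the relative entropy goes back to Langford, Seeger and Megiddo (see [17, Section 3.4]). For the constant view and integer $\mu$, the trade-off in Theorem 1 is the one suggested by averaging $1+\mu$ draws.

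Several ingredients of the proofs are borrowed. Describing a confidence region through weightings is the idea of empirical likelihood [16]. Deriving PAC-Bayesian bounds from an auxiliary online learner follows Jang et al. [8] and Lugosi and Neu [10]. For the constant view, update (7) is the Soft-Bayes rule of Orseau, Lattimore and Legg [15]. Conditional relative entropy serves as a mirror descent potential in [14]. The books in Theorem 4 are random covering codes [5], used in the spirit of channel simulation [7]. To our knowledge, the constraints (4), the update for general views, the converse and the Gaussian process bound are new.

## 5 Discussion

We have shown that the weighting behind the PAC-Bayesian theorem can be chosen to respect the conditional relative entropy of every view in a prescribed finite family. This shrinks the confidence region at leading order, for any number of outcomes and with no assumption on the data distribution. For nested views, the constraints are asymptotically complete.

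The views must be chosen before the sample is seen, although their rates may be tuned afterwards. We have not optimised the logarithmic term, and on small samples it may absorb the gain. No experiments are reported. The converse does not cover non-nested views or the restricted class of Gaussian posteriors, and the exact regions for these two settings remain open.
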